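# A Closeness Principle for Instance-Optimal Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one differentially private mechanism can match the local minimax risk of Asi and Duchi on every dataset. For the loss $\|\cdot\|^p$, this can be done for all $\mathbb R^d$-valued statistics, within a constant factor and at the same privacy level $\varepsilon\le1$, if and only if $d\le 2p$. In particular, every real-valued statistic has such a mechanism for absolute error, with no logarithmic factor and no dependence on its range. For general convex losses we prove a Helly-type theorem. Suppose that given risk targets can be met $\varepsilon$-privately on each set of $d+1$ datasets. Then they can be met on all datasets at once, up to a constant factor, at privacy level $\kappa\varepsilon$ for any $\kappa>2d-1$. This fails for $\kappa\le2d-1$. The constructions build on a notion of closeness between functions that Huang and Wang introduced for learning under non-stationarity.

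## 1 Introduction

A private estimate has to be noisy, but the amount of noise it needs depends on the data. Calibration to the worst dataset (Dwork et al., 2006) is wasteful for medians, regression coefficients and many other statistics that are usually stable. This paper asks how closely a single mechanism can follow the difficulty of each dataset.

To see what is at stake, suppose that $2t-1$ people each report a number in $[0,1]$, and all of them report $1/2$. The median does not move until $t$ reports change. The benchmark described next is then of order $e^{-\varepsilon t/2}$. The inverse sensitivity mechanism, a standard instance-adaptive method, has expected error at least $e^{-\varepsilon t/4}/8$ for every value of its smoothing parameter (Example 1). Our mechanism is within a universal constant of the benchmark on this dataset and on all others.

The benchmark is the *local minimax risk* of Asi and Duchi (2020). Given a dataset, an adversary names one alternative. The analyst then designs a private mechanism for this pair and pays the larger of the two risks. Asi and Duchi showed that inverse sensitivity is nearly optimal in this sense, but their general guarantee for continuous outputs loses a logarithmic factor in the privacy parameter. To our knowledge, it has remained open whether the benchmark itself is attainable, even for real-valued statistics.

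Our approach comes from non-stationary learning. Huang and Wang (2023) compare the losses at nearby times through an affine bound between their sub-optimality gaps. The multiplicative part of the bound tolerates large discrepancies at poor decisions. We use the same relation to compare losses at neighboring datasets. We first replace the losses by convex envelopes that are close in this sense, and then sample a decision in a way that turns closeness into privacy.

**Main contributions.**

1. (Instance optimality for norm losses) For the loss $\|\cdot\|^p$ on $\mathbb R^d$, privacy level $\kappa\varepsilon$ suffices to match the $\varepsilon$-private benchmark for all statistics exactly when $\kappa>1/2$ and $\kappa\ge d/(2p)$. So no extra privacy is needed up to dimension two for the norm loss, and up to dimension four for the squared loss.

2. (A Helly theorem for convex losses) Privately meeting risk targets on all datasets reduces to meeting them on $d+1$ datasets at a time. The reduction multiplies the privacy level by $\kappa$, and it is valid exactly when $\kappa>2d-1$. No Lipschitz constant, curvature or unique minimizer is assumed.

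3. (From closeness to privacy) We give a one-dimensional sampler that maps close convex functions to indistinguishable distributions. Its privacy loss can be made arbitrarily near the multiplicative closeness parameter.

**Related works.** Two-point benchmarks appear in statistics (Cai and Low, 2015) and optimization (Zhu et al., 2016). For private estimation, let $\omega(x;k)$ be the largest change in a statistic caused by altering $k$ records of $x$. On a range of length $B$, the $\varrho$-smoothed inverse sensitivity mechanism has error at most $\omega(x;k)+\varrho$ with probability $1-\zeta$, where $k$ is of order $\varepsilon^{-1}\log(B/(\varrho\zeta))$ (Asi and Duchi, 2020). Reductions from robustness to privacy involve related volume ratios (Asi et al., 2023; Hopkins et al., 2023). Our bounds involve neither a range nor a resolution.

Other benchmarks have been studied for monotone statistics, means and moments (Fang et al., 2022; Dick et al., 2023; Takakura, 2026). McMillan et al. (2022) and Asi et al. (2024) study benchmarks indexed by distributions rather than datasets, which we do not address.

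The closest technique is smooth sensitivity (Nissim et al., 2007; Bun and Steinke, 2019). We borrow its discounted supremum over datasets and its use of polynomial-tailed noise. That method discounts a scalar sensitivity, and its noise can exceed the benchmark by a factor of order $1/\varepsilon$. We discount the entire loss function. Cummings and Durfee (2020) modify a statistic to lower its sensitivity, Borgs et al. (2018) use envelopes of densities to extend private mechanisms, and Epasto et al. (2020) analyze power-law selection under multiplicative perturbations. Our lower bounds are packing arguments in the manner of Hardt and Talwar (2010).

**Outline.** Section 2 defines the benchmark and Section 3 develops the method. Sections 4 and 5 treat norm losses and convex losses. Section 6 gives the matching lower bounds, and Section 7 discusses limitations. The proofs are in the appendices.

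## 2 Problem Setup

Let $\mathcal X$ be a set of datasets with a symmetric neighbor relation that makes it a connected graph. Write $D(x,y)$ for the path distance. This covers the replace-one, add-remove and user-level models.

A mechanism $M$ maps each dataset to a random element of a decision set $\Omega\subseteq\mathbb R^d$. It is *$\varepsilon$-private* if $\mathbb P(M(x)\in E)\le e^{\varepsilon}\,\mathbb P(M(y)\in E)$ for all neighbors $x,y$ and all Borel sets $E$. Iterating along a path gives
$$
\mathbb E\,\varphi(M(x))\le e^{\varepsilon D(x,y)}\,\mathbb E\,\varphi(M(y))\qquad\text{for all }x,y\in\mathcal X\text{ and Borel }\varphi\ge0. \tag{1}
$$

Each dataset $x$ has a loss $\ell_x:\Omega\to[0,\infty)$. The *$m$-point local minimax risk* is
$$
\mathcal R_m(x)=\sup_{S\ni x,\ |S|\le m}\ \inf_{A}\ \max_{y\in S}\ \mathbb E\,\ell_y(A(y)),
$$
where $A$ ranges over mechanisms that are $\varepsilon$-private on all of $\mathcal X$. The benchmark of Asi and Duchi (2020) is $\mathcal R_2$.

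**Problem 1 (Instance optimality).** Call $M$ *$(\kappa,C)$-optimal for $\mathcal R_m$* if it is $\kappa\varepsilon$-private and
$$
\mathbb E\,\ell_x(M(x))\le C\,\mathcal R_m(x)\qquad\text{for all }x\in\mathcal X .
$$
For a given class of losses, for which $\kappa$ does such a mechanism always exist, with one constant $C$ for the whole class?

The competitor $A$ may be tailored to $S$, whereas $M$ must serve all datasets together.

**Notation.** Throughout, $0<\varepsilon\le1$. We write $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. The gap of a function $g$ is $\bar g=g-\inf g$.

## 3 A Closeness Principle for Private Decisions

### 3.1 Sampling in One Dimension

**Definition 1 (Closeness; Huang and Wang, 2023).** Two functions $g_1,g_2$, bounded below on a common domain, are *$(\beta,\delta)$-close* if $\bar g_1\le e^{\beta}(\bar g_2+\delta)$ and $\bar g_2\le e^{\beta}(\bar g_1+\delta)$.

Here $\delta$ is a tolerance in the loss. All privacy guarantees in this paper are pure.

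> **Algorithm 1 (Subroutine).**
> **Input:** A bounded interval $I$, a convex $g:I\to\mathbb R$ with a minimizer $\theta_0$, and parameters $a>1$, $T>0$.
> If $I$ is a single point, return it. Otherwise let
> $$\Psi(\theta)=\Big|\int_{\theta_0}^{\theta}\big(\bar g(v)/T\big)^a\,dv\Big|,$$
> and choose $\eta>0$ so that $1/(\eta\vee\Psi)$ integrates to one over $I$.
> **Output:** A sample from the density $1/(\eta\vee\Psi)$.

The exponential mechanism (McSherry and Talwar, 2007) divides by a normalizing constant, which can double its privacy loss. Algorithm 1 normalizes by moving only the height of a plateau. This is what leads to sharp constants.

**Lemma 1 (From closeness to privacy).** Algorithm 1 is well defined and has the following properties.

1. Its output $\widehat\theta$ satisfies $\mathbb E\,\bar g(\widehat\theta)\le T(3a+1)/(a-1)$.
2. If two inputs on the same interval are $(\beta,\delta)$-close and $\delta/T<e^{-\beta}$, then the ratio of their output densities is at most $(e^{-\beta}-\delta/T)^{-a}$.

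For $a$ near one and $T$ large, the ratio bound is nearly $e^{\beta}$. The proof is in Appendix A.

### 3.2 Making Neighbors Close

The losses at neighboring datasets need not be close. Given convex, lower semicontinuous functions $\varphi_y:\Omega\to[0,\infty]$ and a rate $\beta>0$, define their *envelope* at $x$ by
$$
G_x(\theta)=\sup_{y\in\mathcal X}e^{-\beta D(x,y)}\varphi_y(\theta). \tag{2}
$$

**Fact 1.** The function $G_x$ is convex and lower semicontinuous, and $G_x\ge\varphi_x$. If $x,y$ are neighbors, then $G_y\le e^{\beta}G_x$. In particular, the set $\{G_x<\infty\}$ does not depend on $x$.

**Fact 2.** If $g_1,g_2$ both have minimum one and $e^{-\beta}g_1\le g_2\le e^{\beta}g_1$, then they are $(\beta,\beta)$-close.

Fact 1 follows from the triangle inequality for $D$. Fact 2 follows from $g_2-1\le e^{\beta}\big((g_1-1)+(1-e^{-\beta})\big)$ and symmetry.

### 3.3 Sampling in Higher Dimensions

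Let $G:\mathbb R^d\to[1,\infty]$ be convex and lower semicontinuous, with minimum one and with $\{G<\infty\}$ bounded. Define the partial minima
$$
G^{(j)}(\theta_1,\dots,\theta_j)=\min_{\theta_{j+1},\dots,\theta_d}G(\theta).
$$
They are attained and convex, with $G^{(0)}=1$ and $G^{(d)}=G$.

> **Algorithm 2 (General version).**
> **Input:** $G$ as above, and parameters $a>1$, $T>0$.
> **For** $j=1,\dots,d$: obtain $\widehat\theta_j$ by running Algorithm 1 on
> $$g_j(u)=\frac{G^{(j)}(\widehat\theta_1,\dots,\widehat\theta_{j-1},u)}{G^{(j-1)}(\widehat\theta_1,\dots,\widehat\theta_{j-1})},\qquad I=\{u:g_j(u)<\infty\}.$$
> **Output:** $(\widehat\theta_1,\dots,\widehat\theta_d)$.

If $G$ changes by a factor of at most $e^{\varepsilon}$, then $g_1$ changes by at most $e^{\varepsilon}$ and each later $g_j$ by at most $e^{2\varepsilon}$. The exponents add up to $(2d-1)\varepsilon$. Section 6 shows that this total cannot be reduced.

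## 4 Risk Analysis for Norm Losses

Let $\Omega=\mathbb R^d$ carry any norm, let $f:\mathcal X\to\mathbb R^d$ be any statistic, and let $\ell_x(\theta)=\|\theta-f(x)\|^p$ with $p>0$. Put
$$
\beta=\frac{\varepsilon}{2p},\qquad R(x)=\sup_{y\in\mathcal X}e^{-\beta D(x,y)}\|f(x)-f(y)\| .
$$

**Lemma 2 (The benchmark).** For every $x$,
$$2^{-(p\vee1)}e^{-\varepsilon/2}R(x)^p\le\mathcal R_2(x)\le \tfrac12R(x)^p.$$

Two-sided bounds of this kind are due to Asi and Duchi (2020). We need the same discount rate on both sides, so Appendix B.1 includes a proof.

Take $G_x$ in (2) with $\varphi_y(\theta)=\|\theta-f(y)\|$. This envelope is within an additive $R(x)$ of a cone, so a center and a scale describe it well enough. Fix an Auerbach basis of the norm. This is a basis $e_1,\dots,e_d$ of unit vectors whose coordinate functionals $u_1,\dots,u_d$ have dual norm one. Every finite-dimensional normed space has one.

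> **Algorithm 3 (Norm losses).**
> **Input:** A dataset $x$ and a parameter $\kappa$. Let $a=2p\kappa$.
> Compute
> $$\rho(x)=\min_\theta G_x(\theta),\qquad c_i(x)=\max_\theta\{\langle u_i,\theta\rangle-2G_x(\theta)\}.$$
> Let $c(x)=\sum_ic_i(x)e_i$ and $\sigma(x)=6d\,e^{2\beta}\rho(x)$.
> Draw $W$ with density proportional to $\big(1+(1\vee\|w\|)\big)^{-(d+a)}$.
> **Output:** $c(x)+\sigma(x)W$.

**Theorem 1 (Risk bound).** Let $\kappa>1/2$ and $\kappa\ge d/(2p)$. There is a constant $C$, depending only on $d,p,\kappa$, such that every statistic has a $(\kappa,C)$-optimal mechanism for $\mathcal R_2$. If $f$ is nonconstant and $R$ is finite, Algorithm 3 is one such mechanism.

The proof is in Appendix B.2. The case $\kappa=1$ answers the question from the introduction.

**Corollary 1 (No loss in privacy).** If $d\le2p$, every statistic has a $(1,C)$-optimal mechanism for $\mathcal R_2$, with $C=C(d,p)$. For $d=p=1$, every $f:\mathcal X\to\mathbb R$ has an $\varepsilon$-private mechanism $M$ with
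$$
\mathbb E|M(x)-f(x)|\le105\,\mathcal R_2(x)\qquad\text{for all }x\in\mathcal X .
$$

**Remark 1 (Computation).** For $d=1$, let $L_k$ and $U_k$ be the infimum and supremum of $f$ within distance $k$ of $x$. Then $G_x(\theta)=\sup_ke^{-\beta k}\max\{\theta-L_k,U_k-\theta\}$. With $n$ records and replace-one neighbors, $\rho(x)$ and $c(x)$ are values of linear programs with two variables and $2(n+1)$ constraints. For quantiles, $L_k$ and $U_k$ are order statistics or endpoints of the range.

**Example 1 (A tied median).** Take $p=1$ and the dataset from the introduction, and put $q=e^{-\varepsilon t/2}$. Then $R(x)=q/2$, so Algorithm 3 has error $O(q)$.

The inverse sensitivity mechanism with smoothing $\varrho\in[0,1/2]$ has density proportional to $1$ within distance $\varrho$ of $1/2$, and to $q$ elsewhere in $[0,1]$. With $z=\varrho\vee(\sqrt q/2)$, its expected error is at least
$$
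\frac{\varrho^2\vee(q/4)}{2\varrho+q}\ \ge\ \frac{z^2}{4z}\ \ge\ \frac{\sqrt q}{8}.
$$

## 5 A General Theory for Convex Losses

**Assumption 1 (Convexity).** The set $\Omega\subset\mathbb R^d$ is compact and convex. Every $\ell_x:\Omega\to[0,\infty)$ is continuous and convex.

This includes the excess empirical risks of logistic regression, quantile regression and support vector machines. It also includes norms that depend on the data.

**Definition 2 (Local feasibility).** A target $r:\mathcal X\to[0,\infty]$ is *$m$-feasible* if, for every $S\subseteq\mathcal X$ with $|S|\le m$ and every $\zeta>0$, some $\varepsilon$-private $A$ has $\mathbb E\,\ell_y(A(y))\le r(y)+\zeta$ for all $y\in S$.

**Theorem 2 (A private Helly theorem).** Let Assumption 1 hold, and let $r$ be $(d+1)$-feasible.

1. For every $\kappa>2d-1$ there is a $\kappa\varepsilon$-private $M$ with $\mathbb E\,\ell_x(M(x))\le C\,r(x)$ for all $x$. The constant $C$ depends only on $d$ and $\kappa$.
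2. For $\kappa=4d+2$, one can take $C=2$.

The proof is in Appendix C. Part 1 runs Algorithm 2 on the envelope of the normalized losses $\ell_y/r(y)$. Part 2 spends more privacy and obtains a risk factor free of the dimension.

The target $r=\mathcal R_m$ is $m$-feasible, because the minimax risk of a set $S$ with $|S|\le m$ is at most $\mathcal R_m(y)$ for each $y\in S$. This gives the following.

**Corollary 2 (Instance optimality).** Under Assumption 1, every $\kappa>2d-1$ admits a $(\kappa,C(d,\kappa))$-optimal mechanism for $\mathcal R_{d+1}$. There is also a $(4d+2,2)$-optimal one. For $d=1$, the benchmark $\mathcal R_2$ is therefore attainable for all convex losses at privacy level $(1+\gamma)\varepsilon$, for any $\gamma>0$.

**Remark 2 (The number of points).** One cannot replace $d+1$ by $d$. Let $\Omega$ be a simplex, and take $d+1$ datasets whose losses are the distances to its facets. Any $d$ facets share a vertex, so $\mathcal R_d\equiv0$. By (1), a private mechanism with zero risk everywhere would be supported on the intersection of all the facets, which is empty.

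## 6 Lower Bounds and Sharpness

The conditions on $\kappa$ in Theorems 1 and 2 are necessary, including at their endpoints. Both lower bounds hold for each fixed $\varepsilon$ on a cube $\{0,1\}^n$ with Hamming neighbors.

### 6.1 Norm Losses

**Theorem 3 (Lower bound).** Fix a norm on $\mathbb R^d$, $p>0$ and $C\ge1$. Suppose that $\kappa<d/(2p)$ or $\kappa\le1/2$. Then there are $n$ and $f:\{0,1\}^n\to\mathbb R^d$ for which no mechanism is $(\kappa,C)$-optimal for $\mathcal R_2$.

Taking $\kappa=1$ shows that the condition $d\le2p$ in Corollary 1 is necessary.

### 6.2 Convex Losses

**Theorem 4 (Lower bound).** Fix integers $d,m\ge1$ and a constant $C\ge1$. There is a problem on some cube $\{0,1\}^n$ that satisfies Assumption 1 and has $\mathcal R_m\le1$ everywhere, but on which every $(2d-1)\varepsilon$-private mechanism has risk greater than $C$ at some dataset.

Since $m$ is arbitrary, giving the adversary any fixed number of extra alternatives does not lower the threshold $2d-1$. Both theorems are proved in Appendix D.

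## 7 Discussions

We used closeness of sub-optimality gaps as a notion of sensitivity, and found the exact privacy levels at which local minimax benchmarks can be attained.

Several questions remain. First, we have not optimized the risk constants. The one in Part 1 of Theorem 2 is exponential in $d$. Second, our mechanisms need access to the envelope. This is inexpensive in the setting of Remark 1, but we make no efficiency claim in general. Third, the lower bounds concern the worst statistic or loss, and particular high-dimensional problems may need much less privacy. Finally, we have treated only pure privacy, and the thresholds for approximate privacy may differ.

## Appendix A. Proof of Lemma 1

Dividing $g$ and $\delta$ by $T$, we may assume $T=1$. Write $h=\bar g$. For $0<s\le1$, convexity gives $h(\theta_0+s(\theta-\theta_0))\le s\,h(\theta)$. A change of variables then yields
$$
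\Psi(\theta_0+s(\theta-\theta_0))\le s^{a+1}\Psi(\theta). \tag{3}
$$

**The density exists.** The function $\Psi$ is finite on $I$ and does not depend on the choice of minimizer. The map $\eta\mapsto\int_I1/(\eta\vee\Psi)$ is continuous and strictly decreasing, and it tends to zero as $\eta\to\infty$. It tends to infinity as $\eta\downarrow0$, because (3) makes $1/\Psi$ non-integrable at $\theta_0$. So $\eta$ exists and is unique.

**Part 1.** The derivative $h'$ is nondecreasing. Hence, for almost every $\theta>\theta_0$,
$$
h(\theta)^{a+1}=(a+1)\int_{\theta_0}^{\theta}h^ah'\le(a+1)\,h'(\theta)\Psi(\theta).
$$
The same argument applies to the left of $\theta_0$. Wherever $h>0$, the density is therefore at most $(a+1)|h'|/h^{a+1}$ almost everywhere. Substituting $z=h(\theta)$ on each side of $\theta_0$ gives
$$
\mathbb E\,h(\widehat\theta)\le1+2(a+1)\int_1^\infty z^{-a}\,dz=\frac{3a+1}{a-1}.
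$$

**Part 2.** Mark the objects of the second input with a tilde. Put
$$N=\eta\vee\Psi,\qquad \widetilde N=\widetilde\eta\vee\widetilde\Psi,\qquad \Lambda=(e^{-\beta}-\delta)^{-a}\ge1.$$
By symmetry, it suffices to prove $N\le\Lambda\widetilde N$.

We first compare the tails. Fix $\theta\ge\theta_0$, the other side being symmetric, and let $v\in[\theta_0,\theta]$. If $v\ge\widetilde\theta_0$, we use $h(v)\le e^{\beta}(\widetilde h(v)+\delta)$. If $v<\widetilde\theta_0$, monotonicity and closeness give $h(v)\le h(\widetilde\theta_0)\le e^{\beta}\delta$. Minkowski's inequality in $L^a[\theta_0,\theta]$ now yields
$$
\Psi(\theta)^{1/a}\le e^{\beta}\Big(\widetilde\Psi(\theta)^{1/a}+\delta\,|\theta-\theta_0|^{1/a}\Big).
$$
The density $1/N$ is at least $1/N(\theta)$ on $[\theta_0,\theta]$, so $|\theta-\theta_0|\le N(\theta)$. If $\Psi(\theta)\ge\eta$, then $N(\theta)=\Psi(\theta)$, and rearranging gives $\Psi(\theta)\le\Lambda\widetilde\Psi(\theta)$. Together with the symmetric statement, this proves
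$$
N\le\eta\vee\Lambda\widetilde\Psi,\qquad \widetilde N\le\widetilde\eta\vee\Lambda\Psi. \tag{4}
$$

We next compare the plateaus. Let $\mu=\eta/\widetilde\eta$, and suppose that $\mu>1$. Put $s=(\mu\Lambda)^{-1/(a+1)}<1$. By (3) and (4),
$$
\widetilde N(\theta_0+s(\theta-\theta_0))\le\frac{\eta}{\mu}\vee\Lambda s^{a+1}\Psi(\theta)=\frac{N(\theta)}{\mu}.
$$
Integrating $1/\widetilde N$ over the subinterval $\theta_0+s(I-\theta_0)$ gives $1\ge s\mu$. Thus $\mu^a\le\Lambda$, and so $\mu\le\Lambda$. In all cases $\eta\le\Lambda\widetilde\eta$, and (4) gives $N\le\Lambda\widetilde N$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 2

Fix $y$ with $t=D(x,y)\ge1$, and put $\Delta=\|f(x)-f(y)\|$.

For the upper bound, let $\xi$ be Laplace with scale $1/\varepsilon$. On input $z$, output $f(x)$ if $D(z,x)+\xi<t/2$, and $f(y)$ otherwise. This mechanism is $\varepsilon$-private. Its risk at both $x$ and $y$ is $\frac12e^{-\varepsilon t/2}\Delta^p$.

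For the lower bound, let $A$ be $\varepsilon$-private with risk at most $r$ at both $x$ and $y$. Choose $z$ on a shortest path between them, within distance $\lceil t/2\rceil$ of each. The triangle inequality and (1) give
$$
\Delta^p\le2^{(p\vee1)-1}\,\mathbb E\big[\|A(z)-f(x)\|^p+\|A(z)-f(y)\|^p\big]\le2^{p\vee1}e^{\varepsilon(t+1)/2}\,r .
$$
Taking suprema over $y$ proves both claims. ∎

### B.2 Proof of Theorem 1 and Corollary 1

The envelope satisfies
$$
\|\theta-f(x)\|\le G_x(\theta)\le\|\theta-f(x)\|+R(x),\qquad G_x(f(x))=R(x). \tag{5}
$$
By (5) and Fact 1, $R$ is either finite everywhere or infinite everywhere. If it is infinite, Lemma 2 shows that any constant mechanism is optimal. If $f$ is constant, output its value.

In the remaining case, $G_x$ is continuous and coercive, and $0<\rho(x)\le R(x)$. The conditions on $\kappa$ say that $a>p$ and $a\ge d$.

**Step 1: The center and scale are stable.** By (5),
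$$
-3G_x(\theta)\le\langle u_i,\theta-f(x)\rangle-2G_x(\theta)\le-G_x(\theta).
$$
So the maximum defining $c_i(x)$ is attained at some $\theta^*$, and
$$
-3\rho(x)\le c_i(x)-\langle u_i,f(x)\rangle\le-G_x(\theta^*).
$$
It follows that $G_x(\theta^*)\le3\rho(x)$ and
$$
\|c(x)-f(x)\|\le3d\,\rho(x). \tag{6}
$$

Let $y$ be a neighbor of $x$. Fact 1 gives $|\log(\rho(y)/\rho(x))|\le\beta$ and
$$
c_i(y)\ge\langle u_i,\theta^*\rangle-2e^{\beta}G_x(\theta^*)\ge c_i(x)-6(e^{\beta}-1)\rho(x).
$$
Exchange $x$ and $y$, use $e^\beta-1\le\beta e^\beta$, and sum over $i$. This gives
$$
\|c(x)-c(y)\|\le\beta\min\{\sigma(x),\sigma(y)\},\qquad \Big|\log\frac{\sigma(y)}{\sigma(x)}\Big|\le\beta. \tag{7}
$$

**Step 2: Privacy.** Fix $\theta$, and let $b=\log(\sigma(y)/\sigma(x))$. For $t\in[0,1]$, set
$$
c_t=(1-t)c(x)+tc(y),\qquad\sigma_t=e^{bt}\sigma(x),\qquad m_t=\sigma_t\vee\|\theta-c_t\| .
$$
Up to an additive constant, the log-density of $c_t+\sigma_tW$ at $\theta$ is
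$$
L(t)=a\log\sigma_t-(d+a)\log(\sigma_t+m_t).
$$
Both $m_t$ and $L(t)$ are Lipschitz in $t$. By (7), $|\dot m_t|\le\beta\sigma_t$ almost everywhere.

Put $w_t=(d+a)\sigma_t/(\sigma_t+m_t)$. Since $m_t\ge\sigma_t$ and $d\le a$, we have $0\le w_t\le a$. Therefore
$$
|\dot L(t)|=\Big|(a-w_t)\,b-w_t\frac{\dot m_t}{\sigma_t}\Big|\le(a-w_t)\beta+w_t\beta=a\beta=\kappa\varepsilon .
$$
Integrating over $t$ proves $\kappa\varepsilon$-privacy.

**Step 3: Risk.** By (6) and $2\beta\le1/p$,
$$
\|M(x)-f(x)\|\le3d\,\big(1+2e^{1/p}\|W\|\big)R(x).
$$
For every norm, $\|W\|$ has density proportional to $z^{d-1}(1+(1\vee z))^{-(d+a)}$. Its $p$-th moment is finite because $a>p$. Lemma 2 now proves the theorem with
$$
C=2^{p\vee1}e^{1/2}(3d)^p\,\mathbb E\big(1+2e^{1/p}\|W\|\big)^p .
$$
For $d=p=\kappa=1$ we have $a=2$ and $\mathbb E|W|=7/4$. Then $C=6e^{1/2}(1+3.5e)<105$. ∎

## Appendix C. Proof of Theorem 2

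For $\theta\in\Omega$, define
$$
G_x(\theta)=1\vee\sup_{y\in\mathcal X}e^{-\varepsilon D(x,y)}\frac{\ell_y(\theta)}{r(y)},
$$
with the conventions $0/0=0$, $c/0=\infty$ for $c>0$, and $c/\infty=0$. Put $G_x=\infty$ outside $\Omega$. Taking the maximum with one preserves the conclusions of Fact 1, with $\beta=\varepsilon$.

If $r(x)<\infty$, then $\ell_x\le r(x)G_x$ on the common set $\Omega_0=\{G_x<\infty\}$. It therefore suffices to construct a private mechanism with $\mathbb E\,G_x(M(x))\le C$.

**The envelope has minimum one.** Fix $x$, and consider the compact convex sets
$$
K_y=\{\theta\in\Omega:\ \ell_y(\theta)\le e^{\varepsilon D(x,y)}r(y)\},\qquad y\in\mathcal X .
$$
Let $|S|\le d+1$ and $\zeta>0$, and take $A$ from Definition 2. The set $S$ need not contain $x$. By Jensen's inequality and (1), the point $\theta_\zeta=\mathbb EA(x)\in\Omega$ satisfies
$$
\ell_y(\theta_\zeta)\le\mathbb E\,\ell_y(A(x))\le e^{\varepsilon D(x,y)}(r(y)+\zeta)\qquad\text{for all }y\in S .
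$$
Any limit point of $\theta_\zeta$ as $\zeta\downarrow0$ lies in $\bigcap_{y\in S}K_y$.

Helly's theorem states that a family of compact convex subsets of $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ members has one. Hence $\bigcap_{y}K_y\ne\emptyset$, and $G_x=1$ on this intersection.

**Part 1.** Run Algorithm 2 on $G_x$ with
$$
a=\min\Big\{2,\sqrt{\kappa/(2d-1)}\Big\},\qquad T=\frac{23}{a-1}.
$$
Put $\beta_1=\varepsilon$, and $\beta_j=2\varepsilon$ for $j\ge2$.

Consider step $j$ on two neighboring datasets, with the same earlier coordinates. The interval $I$ is determined by $\Omega_0$ and those coordinates, so it is the same for both datasets. If it is a point, the two conditional laws agree.

Otherwise, the two functions $g_j$ have minimum one, and their ratio lies in $[e^{-\beta_j},e^{\beta_j}]$. By Fact 2 they are $(\beta_j,\beta_j)$-close. Put $z=(a-1)\beta_j\le2$. Since $\beta_j\le2$ and $3e^2<23$,
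$$
\frac{e^{\beta_j}\beta_j}{T}\le\frac z3\le\frac{z}{1+z}\le1-e^{-z}.
$$
Thus $e^{-\beta_j}-\beta_j/T\ge e^{-a\beta_j}$. By Lemma 1, the ratio of the conditional densities is at most $e^{a^2\beta_j}$. Composing the $d$ steps gives privacy level
$$a^2\sum_{j}\beta_j=a^2(2d-1)\varepsilon\le\kappa\varepsilon.$$

Lemma 1 also bounds the conditional expectation of $g_j(\widehat\theta_j)$ by $K=1+161/(a-1)^2$. Since $G_x(\widehat\theta)=\prod_jg_j(\widehat\theta_j)$, iterated conditioning gives $\mathbb E\,G_x(\widehat\theta)\le K^d$.

**Part 2.** If $\Omega_0$ is a point, output it. Otherwise, sample from the density proportional to $G_x^{-(2d+1)}$ on $\Omega_0$, with respect to Lebesgue measure on its affine hull. Between neighbors, this function and its integral each change by a factor of at most $e^{(2d+1)\varepsilon}$. So the mechanism is $(4d+2)\varepsilon$-private.

The risk bound is a moment inequality of a kind known for convex measures (see Fradelizi et al., 2020). Here is a direct proof. Let $H=G_x-1$ and $0<s<1$. Contracting $\Omega_0$ by the factor $s$ toward a zero of $H$ gives
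$$
s^{-d}\!\int(1+H)^{-2d}\ \ge\int(1+sH)^{-2d}\ \ge\int(1+H)^{-2d}+2d(1-s)\!\int H(1+H)^{-2d-1}.
$$
The first inequality uses the convexity of $H$ and $\dim\Omega_0\le d$. The second uses the convexity of $s\mapsto(1+sH)^{-2d}$.

Subtract $\int(1+H)^{-2d}$, divide by $1-s$, and let $s\uparrow1$. After normalization, this reads $2d\,\mathbb EH\le d\,\mathbb E(1+H)$. Hence $\mathbb EH\le1$ and $\mathbb EG_x\le2$. ∎

## Appendix D. Proofs for Section 6

Both proofs use a star inside the cube. Given an integer $s\ge1$ and finitely many integers $t_i\ge0$, split $n=\sum_i(s+t_i)$ coordinates into blocks of lengths $s+t_i$. Let the *leaf* $x_i$ be the indicator of block $i$, and let $o$ be the zero string. Then
$$
D(o,x_i)=s+t_i,\qquad D(x_i,x_k)=2s+t_i+t_k\quad(i\ne k).
$$
If $M$ is $\kappa\varepsilon$-private and $\mathbb P(M(x_i)\in E_i)\ge1/2$, then (1) gives
$$
\mathbb P(M(o)\in E_i)\ge\tfrac12e^{-\kappa\varepsilon(s+t_i)}. \tag{8}
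$$

### D.1 Proof of Theorem 3

Let $\beta=\varepsilon/(2p)$, and choose vectors with $\|v_i\|\le e^{\beta t_i}$. Set $f(y)=v_i$ if $D(y,x_i)<s$, and $f(y)=0$ if there is no such $i$. These neighborhoods of the leaves are disjoint and do not contain $o$.

A dataset in the $k$-th neighborhood is at distance more than $t_k$ from $o$. It is at distance more than $s+t_i+t_k$ from $x_i$ for $i\ne k$. Therefore
$$
R(o)\le1,\qquad R(x_i)\le2e^{\beta(t_i-s)} .
$$

Suppose that $M$ is $(\kappa,C)$-optimal. Put $\eta=2C^{1/p}e^{-\beta s}$, and let $E_i$ be the open ball of radius $\eta e^{\beta t_i}$ around $v_i$. Lemma 2 and Markov's inequality give $\mathbb P(M(x_i)\in E_i)\ge1/2$.

**Case $\kappa<d/(2p)$.** Take all $t_i=0$, and let $\{v_i\}$ be a maximal $2\eta$-separated subset of the unit ball. By comparing volumes, it has at least $(2\eta)^{-d}$ elements. The sets $E_i$ are disjoint, so (8) yields
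$$
1\ge\tfrac12(4C^{1/p})^{-d}\exp\Big[\Big(\frac d{2p}-\kappa\Big)\varepsilon s\Big].
$$
This is false for large $s$.

**Case $\kappa\le1/2$.** Fix $s$ with $\eta\le1/2$, an integer $b$ with $e^{\beta b}\ge3$, and a unit vector $v$. For $i=1,\dots,J$, take $t_i=ib$ and $v_i=e^{\beta t_i}v$. The sets $E_i$ are disjoint, and $\|\theta\|\ge e^{\beta t_i}/2$ on $E_i$. By Lemma 2 and (8),
$$
\frac C2\ \ge\ \mathbb E\|M(o)\|^p\ \ge\ \sum_{i=1}^J\tfrac12e^{-\varepsilon(s+t_i)/2}\,2^{-p}e^{\varepsilon t_i/2}=J\,2^{-p-1}e^{-\varepsilon s/2}.
$$
This is false for large $J$. ∎

### D.2 Proof of Theorem 4

**The construction.** Choose integers $s,b$ with $e^{\varepsilon s/2}\ge8C$ and $e^{\varepsilon b}>3$. Then choose $J$ such that
$$
\frac J4\,(9C)^{-(d-1)}\,(15m\,e^{\varepsilon s})^{-(2d-1)}>C. \tag{9}
$$
Finally, let $t\ge Jb$ be a sufficiently large integer.

For each level $j=1,\dots,J$, put $\lambda^{(j)}=e^{\varepsilon(t+jb)}/(15m)$. Take a grid in $[0,1]^{d-1}$ with spacing $9C/(\lambda^{(j)})^2$ and at least $\big((\lambda^{(j)})^2/(9C)\big)^{d-1}$ points. For $d=1$ the grid is a single point. Create one leaf $i$ for each level $j$ and each point $v_i$ of its grid. Set $t_i=t+jb$ and $\lambda_i=\lambda^{(j)}$.

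Let $\Omega=[0,2\lambda^{(J)}]^d$, and write $\theta=(u,w)$ with $u\in\mathbb R$ and $w\in\mathbb R^{d-1}$. Define
$$
\ell_o(u,w)=u,\qquad \ell_{x_i}(u,w)=4C\,\Big|\frac u{\lambda_i}-1\Big|+\lambda_i\|w-uv_i\|_\infty .
$$
All other datasets have zero loss.

Let $\theta_i=\lambda_i(1,v_i)$. For large $t$, every $\lambda_i$ is at least $8C$. We then have
$$
\ell_o(0)=\ell_{x_i}(\theta_i)=0,\quad \ell_o(\theta_i)=\lambda_i,\quad \ell_{x_i}(0)=4C,\quad \ell_{x_i}(\theta_k)\le2\lambda_i\lambda_k. \tag{10}
$$

**Any $m$ datasets can be served.** It suffices to serve $o$ together with a nonempty set $S$ of at most $m$ leaves. Put
$$\psi(z)=\frac1{1+e^{-z}},\qquad \varepsilon_1=\varepsilon-\frac1t\ge\frac\varepsilon2,\qquad h_i(y)=s-D(y,x_i).$$
On input $y$, output $\theta_i$ with probability $\psi(\varepsilon_1h_i(y))$ for each $i\in S$. Output the origin with the remaining probability.

We check that this is a valid $\varepsilon$-private mechanism. Let $h=\max_{i\in S}h_i(y)$, and fix a maximizing index. Every other index $k\in S$ has $h_k\le h$ and $h_k+h\le-2t$, so $h_k\le-t-h_+$. Since $\psi(z)\le e^z$ and $\psi(-z)\ge\frac12e^{-z_+}$,
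$$
\psi(\varepsilon_1h_k)\le2e^{-\varepsilon_1t}\,\psi(-\varepsilon_1h).
$$
Put $\zeta=2me^{-\varepsilon_1t}$. The remaining probability lies between $(1-\zeta)\psi(-\varepsilon_1h)$ and $\psi(-\varepsilon_1h)$, and it is positive for large $t$.

The function $\log\psi$ is $1$-Lipschitz, and $h_i$ and $h$ change by at most one between neighbors. So the privacy level is at most $\varepsilon_1-\log(1-\zeta)$. This is at most $\varepsilon$ for large $t$.

Since $t_i\le2t$, we have $e^{-\varepsilon_1t_i}\le e^2e^{-\varepsilon t_i}\le1/(2m\lambda_i)$. At $o$, each $\theta_i$ has probability at most $1/(2m\lambda_i)$, so the risk is at most $1/2$.

At a leaf $x_i$ in $S$, the origin has probability at most $e^{-\varepsilon_1s}\le1/(8C)$. Each $\theta_k$ with $k\ne i$ has probability at most $1/(4m^2\lambda_i\lambda_k)$. By (10), the risk is at most one. Thus $\mathcal R_m\le1$ everywhere.

**All datasets cannot be served.** Suppose that $M$ is $(2d-1)\varepsilon$-private and has risk at most $C$ everywhere. Let $E_i=\{\ell_{x_i}\le2C\}$. Markov's inequality gives $\mathbb P(M(x_i)\in E_i)\ge1/2$. On $E_i$,
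$$
\frac{\lambda_i}2\le u\le\frac{3\lambda_i}2,\qquad \Big\|\frac wu-v_i\Big\|_\infty\le\frac{4C}{\lambda_i^2}.
$$
The first condition separates leaves on different levels, and the second separates leaves on the same level. So the sets $E_i$ are disjoint. By (8),
$$
\mathbb E\,\ell_o(M(o))\ \ge\ \sum_{j=1}^J\Big(\frac{(\lambda^{(j)})^2}{9C}\Big)^{d-1}\cdot\frac12e^{-(2d-1)\varepsilon(s+t+jb)}\cdot\frac{\lambda^{(j)}}2 .
$$
The right side equals the left side of (9), which exceeds $C$. This is a contradiction. ∎
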